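\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{\bf Proof of universality of the Bessel kernel for chiral matrix models with discrete or other sub-Gaussian complex entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider chiral complex matrix models in which the flat measure on each entry is replaced by a sub-Gaussian law that is not carried by a line. This law may be discrete. The potential is smooth and constant at large argument, and its strength is arbitrary. We prove that the smallest eigenvalues, measured in the unit of the level spacing, converge in law to the Bessel process whenever the spectral density at the origin is positive. For bounded centred entries and weak potentials we also prove this positivity. The proof rests on the fact that reversible updates of single entries act on a small reduced matrix almost as an independent Gaussian noise.
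\end{abstract}

Universality of the Bessel kernel has been established along two separate lines. In the first, the measure on the matrix entries is flat and the potential is varied. Nishigaki \cite{Nis} treated chiral complex matrix models with a polynomial potential and a positive spectral density at the origin. His result was extended to models with determinants \cite{ADMN} and developed further by the Riemann--Hilbert method \cite{KV}. Hard edge limits are now also known for fixed weights of low regularity \cite{Lub}, and for $\beta\geq1$ with convex polynomial potentials \cite{RW}. These works rely on the explicit joint law of the eigenvalues.

In the second line there is no potential and the law of the entries is varied. Tao and Vu \cite{TV} proved universality of the smallest singular values for independent entries, which may be discrete. Che and Lopatto treated sparse and weakly correlated entries \cite{CL1}, and sums of independent invariant matrices \cite{CL2}.

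The subject of this article is to vary the potential and the law of the entries together. Unitary invariance and independence are then both lost, since the potential tilts the product measure by a factor of order $e^{cN^2}$. For discrete entries there is no density either, so that transport maps \cite{FG} and diffusions \cite{CL2} are not available. The model becomes a system of $N^2$ interacting spins. We know of no earlier proof of microscopic universality for it.

The problem is formulated as follows. Consider
\begin{equation}
\mathcal Z=\int\prod_{i,j=1}^N\nu(dx_{ij})\,e^{-NS(C)},\qquad
C=\frac{x}{\sqrt N},\qquad
M=\begin{pmatrix}0&C^\dagger\\ C&0\end{pmatrix}.
\label{model}
\end{equation}
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten norms, and $|\cdot|$ for the Euclidean or Hilbert--Schmidt norm. We make two assumptions.
\begin{itemize}
\item[(A)] The probability measure $\nu$ on $\mathbb C$ is independent of $N$, is not supported on a straight line, and satisfies $\int e^{a|y|^2}\nu(dy)<\infty$ for some $a>0$.
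\item[(B)] The action $S$ is real and of class $C^6$. There is a constant $K_0$ such that, for all $N$ and $C$,
\[
|D^kS(C)[B_1,\dots,B_k]|\leq K_0\|B_1\|_1\|B_2\|\cdots\|B_k\|,\qquad 1\leq k\leq6 .
\]
\end{itemize}
For instance, $\nu$ may be uniform on the third or fourth roots of unity. The main example of an action is $S=\tr V(C^\dagger C)=\frac12\tr V(M^2)$, where $V$ is smooth on $[0,\infty)$ and constant at large argument. Here (B) follows from the Fourier representation of $V(z^2)$ and Duhamel's formula. Neither smallness nor convexity of $V$ is required.

The model of ref.~\cite{Nis} reduces to the case of Gaussian $\nu$. Continue its polynomial potential smoothly to an increasing affine function beyond a large radius, and absorb the linear part into $\nu$. This changes the ensemble by $o(1)$ in total variation, because in both invariant ensembles the probability of an eigenvalue beyond that radius tends to zero.

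The eigenvalues of $M$ are $\pm s_i$, where $s_1\leq\dots\leq s_N$ are the singular values of $C$. We measure their density at the origin by
\begin{equation}
\sigma(\eta)=\frac1N\sum_{i=1}^N\frac{\eta}{\eta^2+s_i^2},
\end{equation}
which is a smoothed version of $\pi\rho(0)$. Let $b_1<b_2<\cdots$ be the determinantal process on $(0,\infty)$ with the Bessel kernel
\begin{equation}
K_B(y,y')=\sqrt{yy'}\int_0^1 r\,J_0(ry)J_0(ry')\,dr .
\end{equation}
Do $\nu$ and $S$ enter the microscopic limit only through the density at the origin? We shall show that they do. A number $2^{-j}$ with integer $j$ is called dyadic.

\medskip\noindent{\bf Theorem.} {\it Assume {\rm(A)} and {\rm(B)}.

{\rm(a)} There are $K_1,c>0$, depending only on $\nu$ and $K_0$, such that with probability tending to one
\[
|\sigma(\eta)-\sigma(\eta')|\leq K_1\eta^c\quad\text{for all dyadic }\ N^{-0.999}\leq\eta'\leq\eta\leq1 .
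\]

{\rm(b)} Let $\eta_N\geq N^{-0.999}$ be dyadic and tend to zero, however slowly, and put $\Sigma_N=\sigma(\eta_N)$. For every $k$, every bounded continuous $F$, and every continuous $\chi$ with compact support in $(0,\infty)$,
\begin{equation}
\E\Big[\chi(\Sigma_N)\big\{F(2N\Sigma_Ns_1,\dots,2N\Sigma_Ns_k)-\E F(b_1,\dots,b_k)\big\}\Big]\longrightarrow0 .
\label{main}
\end{equation}

{\rm(c)} Suppose that the spectral measure of $M$ converges weakly in probability to a deterministic measure whose density $\rho$ near the origin is continuous, with $\rho(0)>0$. Then $(2\pi\rho(0)Ns_i)_{i\leq k}$ converges in law to $(b_i)_{i\leq k}$.

{\rm(d)} Let $\nu$ also have bounded support, mean zero and variance one. Let $S=g\tr V(C^\dagger C)$, with $V$ smooth and constant at large argument. There is $g_0>0$, independent of $N$, such that for $|g|\leq g_0$ we have $\Prob(|\Sigma_N-1|\leq\frac12)\to1$, and $(2N\Sigma_Ns_i)_{i\leq k}$ converges in law to $(b_i)_{i\leq k}$.}
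\medskip

Several ideas in the proof come from earlier work. The reduction to a small matrix by sampling rows is due to Tao and Vu \cite{TV}, and the exclusion of compressible vectors follows ref.~\cite{RV}. The use of a small Gaussian component goes back to refs.~\cite{Joh,ESYY}. A measure-preserving flow whose drift is frozen at its initial value appears in ref.~\cite{CL2}. Our contribution is to extract a Gaussian component from an interacting jump process, at any coupling and on every scale between the macroscopic and the microscopic one.

\bigskip\bigskip

We start with some consequences of the assumptions. The constants implied by $\lesssim$, $O(\cdot)$ and $c>0$ depend only on $\nu$ and $K_0$, unless we say otherwise. A probability is \emph{negligible} if it is $O(N^{-p})$ for every $p$. Spaces of complex matrices are regarded as real Hilbert spaces. A \emph{line} is a row or a column, and $e_\alpha$ is the matrix unit at the position $\alpha=(i,j)$.

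Put $W(x)=NS(x/\sqrt N)$. For fixed $B_3,\dots,B_k$, the bilinear form in (B) is given by a self-adjoint operator that is bounded for the norm $\|\cdot\|$. Its eigenvalues obey the same bound, and hence
\begin{equation}
|D^kW[B_1,\dots,B_k]|\leq K_0|B_1||B_2|\prod_{l\geq3}\frac{\|B_l\|}{\sqrt N},\qquad2\leq k\leq6 .
\label{DW}
\end{equation}
By (B) with $k=1$, each line of $\nabla W$ has squared norm at most $K_0^2N$. Setting a line $\ell$ of $x$ to zero therefore changes $W$ by at most $K_0\sqrt N|\ell|\leq a|\ell|^2/2+O(N)$. With (A), and Jensen's inequality for the normalisation, we obtain
\begin{equation}
\E\big[e^{a|\ell|^2/2}\mid\text{all other entries}\big]\leq e^{O(N)} .
\label{line}
\end{equation}
In particular all lines satisfy $|\ell|^2\lesssim N$, outside an event of probability $e^{-N}$.

Next we introduce the jump process. Let $D$ be so large that $\nu_D$, the law $\nu$ conditioned on $|y|\leq D$, is not supported on a line. Until $D$ is fixed, constants relating to the process may depend on it. Let $\widetilde W=W+|Tx|^2$, where $T$ is a complex-linear contraction, possibly zero.

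Choose a set $\cS$ of positions, and call $\alpha\in\cS$ \emph{active} if $|x_\alpha|\leq D$. Each active entry proposes at rate one a new value $y$ drawn from $\nu_D$. The resulting matrix $x^{\alpha,y}$ is accepted with probability
\[
p_\alpha(x,y)=\big(1+e^{\widetilde W(x^{\alpha,y})-\widetilde W(x)}\big)^{-1}.
\]
The active set never changes. The process is reversible for $e^{-\widetilde W}\prod\nu$, also after conditioning on the entries outside $\cS$. For functions with values in a Hilbert space, put $\Delta_{\alpha,y}f=f(x^{\alpha,y})-f(x)$ and
\[
\cL f=\sum_{\alpha}\int p_\alpha\,\Delta_{\alpha,y}f\,\nu_D(dy),\qquad
\Gamma(f,f')=\sum_{\alpha}\int p_\alpha\langle\Delta_{\alpha,y}f,\Delta_{\alpha,y}f'\rangle\,\nu_D(dy),
\]
with sums over active positions. We write $\Gamma(f)=\Gamma(f,f)$. In equilibrium $\E\,\Gamma(f,f')=-2\E\langle f,\cL f'\rangle$.

An active position is \emph{good} if $|\nabla_\alpha\widetilde W|\leq D$. At a good position $p_\alpha\geq c$ by (\ref{DW}), so that
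\begin{equation}
\int p_\alpha\,\big(\operatorname{Re}\bar z(y-x_\alpha)\big)^2\,\nu_D(dy)\geq c|z|^2,\qquad z\in\mathbb C .
\label{good}
\end{equation}

We need to know how one jump affects the rates of the others. Fix proposals $y=(y_\alpha)$ and put $E_\alpha=(y_\alpha-x_\alpha)e_\alpha$. Define $J_{\alpha\alpha}=0$ and, for $\alpha\neq\beta$,
\[
J_{\alpha\beta}=\widetilde W(x+E_\alpha+E_\beta)-\widetilde W(x+E_\alpha)-\widetilde W(x+E_\beta)+\widetilde W(x).
\]
We claim that $\|J\|\lesssim1$. This is clear for the contribution of $|Tx|^2$. By Taylor's formula and (\ref{DW}), the contribution of $W$ is
\[
\sum_{p,q\geq1,\ p+q\leq5}\frac{1}{p!\,q!}\,D^{p+q}W[E_\alpha^{\otimes p},E_\beta^{\otimes q}]+O(N^{-2}).
\]
There are at most $N^2$ positions, so the remainder has norm $O(1)$. For the other terms take real coefficients $a_\alpha$ and independent random signs $r_\alpha^{(l)}$. Then
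\[
\sum_\alpha a_\alpha E_\alpha^{\otimes p}=\E_r\,B_1\otimes\dots\otimes B_p,\qquad
B_1=\sum_\alpha a_\alpha r^{(2)}_\alpha\cdots r^{(p)}_\alpha E_\alpha,\quad
B_l=\sum_\alpha r^{(l)}_\alpha E_\alpha\ \ (l\geq2).
\]
Here $|B_1|\lesssim|a|$, and $\E_r\|B_l\|\lesssim\sqrt N$ by the standard bound for independent bounded centred entries. Treat the sum over $\beta$ in the same way, with independent signs. Then (\ref{DW}) shows that each term is a matrix of norm $O(1)$. Deleting the diagonal at most doubles the norm, and the claim follows.

Call $\varphi=(\varphi_\beta)$, indexed by the active positions, a \emph{local field} if
\[
\varphi_\beta(x)=\int w(x_\beta,y)\,p_\beta(x,y)\,\nu_D(dy)
\]
for a real function $w=O(1)$. The components of the drift and of the jump covariance of $x_\beta$ are examples. For fixed proposals and $\alpha\ne\beta$, the jump at $\alpha$ changes the integrand by
\[
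-w\,p_\beta(1-p_\beta)J_{\alpha\beta}+O(J_{\alpha\beta}^2).
\]
This matrix has norm $O(1)$. For its second term we use Schur's test, since the row and column sums of $J_{\alpha\beta}^2$ are at most $\|J\|^2$. The change of $\varphi_\alpha$ itself is $O(1)$. We average over the proposals with Jensen's inequality, and pass from scalar to vector coefficients one coordinate at a time. This gives our basic estimate.

\begin{lemma}\label{L1}
Each jump changes a local field by $O(1)$ in Euclidean norm. For vectors $T_\beta$ in a Hilbert space that are constant along the process,
$\Gamma\big(\sum_\beta\varphi_\beta T_\beta\big)\lesssim\sum_\beta|T_\beta|^2$.
\end{lemma}

Its first use is to show that quadratic forms in $x$ are rarely small. We consider two settings. In the first, $\cS$ contains all positions and its lines are the columns. In the second, $\cS$ is a single row, which is its only line, and the other rows are conditioned on. Let $T$ act on the entries in $\cS$. Put $q_\alpha=|Te_\alpha|^2$ and $\Theta=\sum q_\alpha$. Suppose that $0<\Theta\leq N$ and that, for some $\kappa>0$,
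\begin{equation}
\text{removing any $\kappa N$ positions from a line leaves at least a fraction $\kappa$ of its $q$-weight.}
\label{flat}
\end{equation}

Let $H=-\log\E e^{-|Tx|^2}$. We want $H\geq c(\kappa)\Theta$, so we may assume $H\leq N$. Denote by $\widetilde\E$ the expectation tilted by $e^{-|Tx|^2}$. The relative entropy of the tilted law is $H-\widetilde\E|Tx|^2\geq0$, so both this entropy and $\widetilde\E|Tx|^2$ are at most $H$. The entropy inequality and (\ref{line}) give $\widetilde\E|\ell|^2\lesssim N$ for every line of $\cS$. Moreover $|\nabla|Tx|^2|\leq2|Tx|$.

The expected number of positions in a line that are not good is thus $O(N/D^2)$, with a constant independent of $D$. Choose $D=D(\kappa)$ so that this number is at most $\kappa N/2$. Markov's inequality, (\ref{good}) and (\ref{flat}) give $\widetilde\E\,\Gamma(Tx)\geq c\Theta$. On the other hand $\Gamma(Tx)\lesssim\Theta$, and $\Gamma(\cL Tx)\lesssim\Theta$ by Lemma \ref{L1}. Hence $\widetilde\E|\cL Tx|^2=-\frac12\widetilde\E\,\Gamma(Tx,\cL Tx)\lesssim\Theta$, and
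\[
c\Theta\leq-2\widetilde\E\langle Tx,\cL Tx\rangle\lesssim\sqrt{H\Theta}.
\]
This discrete Cram\'er--Rao argument proves the following bound.

\begin{lemma}\label{L2}
In either setting, {\rm(\ref{flat})} and $\Theta\leq N$ imply $\E e^{-|Tx|^2}\leq e^{-c(\kappa)\Theta}$.
\end{lemma}

Now let $A$ be the matrix $C$ with a fixed set of at most $N/2$ rows removed. For a unit vector $v$, Lemma \ref{L2} with $Tx=\sqrt NAv$ and $\kappa=1/4$ gives $\Prob(|Av|\leq c)\leq e^{-cN}$. We extend this to all compressible vectors by Maurey's argument \cite{Pis}.

Suppose that $|v|=1$, $\sum|v_j|\leq\theta\sqrt N$ and $|Av|\leq\theta$. Then $v$ is a convex combination of the $4N$ vectors obtained by multiplying a coordinate vector by $\pm2\theta\sqrt N$ or $\pm2i\theta\sqrt N$. Let $v'$ be the mean of $\lceil\theta N\rceil$ independent samples from this combination. When the columns of $A$ have norm $O(1)$, the expectation of $|v-v'|^2+|A(v-v')|^2$ is $O(\theta)$. For small $\theta$, some $v'\neq0$ therefore has $|Av'|\lesssim\sqrt\theta\,|v'|$. There are only $e^{O(\theta\log(1/\theta))N}$ possible values of $v'$, so a union bound excludes such $v$ if $\theta$ is small.

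A unit vector with $\sum|v_j|>\theta\sqrt N$ keeps norm at least $\theta/2$ after any $\theta^2N/4$ coordinates are deleted. With $\delta=\theta^2/4$ we obtain:

\begin{lemma}\label{L3}
There is $\delta>0$ such that the following holds outside an event of probability $O(e^{-cN})$. Every unit vector $v$ with $|Av|\leq\delta$ keeps norm at least $\delta$ after any $\delta N$ coordinates are deleted.
\end{lemma}

These two lemmata yield delocalisation. Put $R=\eta^2(CC^\dagger+\eta^2)^{-1}$, so that $\tr R=N\eta\sigma(\eta)$. For each $\eta$, outside a negligible event,
\begin{equation}
\tr R\geq\log^2N\quad\Longrightarrow\quad\sum_iR_{ii}^2\lesssim N\eta^2 .
\label{deloc}
\end{equation}
This is trivial if $\tr R\leq2N\eta^2/\delta^2$, since $R_{ii}\leq1$. In general, let $A$ be $C$ without row $i$, let $x_i$ be row $i$ of $x$, and put $B=\eta^2(A^\dagger A+\eta^2)^{-1}$. Then $\tr B\geq\tr R$, and the Schur complement formula gives
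\[
R_{ii}=\frac{\eta^2}{\eta^2+x_iBx_i^\dagger/N}.
\]
Singular values of $A$ above $\delta$ contribute at most $N\eta^2/\delta^2$ to $\tr B$. Condition on an $A$ that satisfies Lemma \ref{L3} and has $\tr B\geq\max(\log^2N,2N\eta^2/\delta^2)$. The weights $q_j=B_{jj}$ then satisfy (\ref{flat}) with $\kappa=\delta^2/2$. By Lemma \ref{L2}, $x_iBx_i^\dagger\geq c\tr B$ outside a negligible event. In the non-trivial case we thus have $R_{ii}\lesssim N\eta^2/\tr R$ for all $i$, which gives (\ref{deloc}).

We now define the reduced matrix. Let $N^{-95/96}\leq t\leq1/4$ and $n=tN$. Put each row index into a set $I$ with probability $t$, independently of each other and of $x$. Let $m=|I|$, and let $A$ be $C$ without these rows. Choose, as a measurable function of $A$, an $N\times m$ isometry $U$ with $AU=0$. With $x_I$ denoting the rows in $I$, put
\begin{equation}
Y=\frac{x_IU}{\sqrt n},\qquad\sigma_Y(\xi)=\frac1n\sum_{i=1}^m\frac{\xi}{\xi^2+s_i(Y)^2}.
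\end{equation}
We use the same notation $\sigma_Y$ for other $m\times m$ matrices.

Let $\eta=t\xi$, let $\Pi$ be the coordinate projection on $I$, and put $\Xi=R^{1/2}(\Pi/t-1)R^{1/2}$. Suppose first that $A$ has full rank. Then
\[
\det(CC^\dagger-\lambda\Pi)=\det(AA^\dagger)\det(tYY^\dagger-\lambda).
\]
Moreover $1-R$ and $1+\Xi$ arise from $CC^\dagger$ and $CC^\dagger+\eta^2\Pi/t$ by the same congruence. The eigenvalues of $(1+\Xi)^{-1}(1-R)$ are therefore the numbers $s_i(Y)^2/(s_i(Y)^2+\xi^2)$, together with $N-m$ ones. The min-max principle gives
\begin{equation}
\frac{s_i(Y)^2}{s_i(Y)^2+\xi^2}=\big(1+O(\|\Xi\|)\big)\frac{s_i^2}{s_i^2+\eta^2}\qquad(i\leq m,\ \|\Xi\|\leq\tfrac12).
\label{levels}
\end{equation}
Next take the trace, using $(1+\Xi)^{-1}=1-\Xi+\Xi^2(1+\Xi)^{-1}$ and $0\leq1-R\leq1+\Xi$. This gives
\begin{equation}
-|\Xi|^2\leq n\xi\big(\sigma_Y(\xi)-\sigma(\eta)\big)-\tr(1-R)\Xi\leq0 .
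\label{trace}
\end{equation}
If $A$ is not of full rank, approximate it by matrices of full rank that annihilate $U$. This leaves $Y$ unchanged, so (\ref{levels}) and (\ref{trace}) persist.

Under the average $\E_I$ over $I$, the variable $\tr(1-R)\Xi$ is centred. Its variance and $\E_I|\Xi|^2$ are both at most $t^{-1}\sum R_{ii}^2$. If $\tr R\geq\log^2N$ we apply (\ref{deloc}). Otherwise (\ref{trace}) gives $\E_I\sigma_Y(\xi)\leq\sigma(\eta)\leq\log^2N/(n\xi)$. We have shown:

\begin{lemma}\label{L4}
For each $\xi>0$, outside a negligible set of matrices $C$,
\[
\E_I|\sigma_Y(\xi)-\sigma(t\xi)|\lesssim\xi+n^{-1/2}+\frac{\log^2N}{n\xi}.
\]
If in addition $n\xi\sigma(t\xi)\geq\log^2N$, then $\E_I|\Xi|^2\lesssim n\xi^2$.
\end{lemma}

The central step is to find a Gaussian component in $Y$. We may assume $m\leq2n$, which fails with negligible probability. Let $u_j$ be the rows of $U$. Run the stationary jump process $x(s)$ with $T=0$ and
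\[
\cS=I\times\{j:|u_j|^2\leq Dt\}.
\]
It leaves $A$ and $U$ unchanged, so $(x(s),I)$ has the same law at all times. Write $Y_s$ for the reduced matrix of $x(s)$ and $d_s=(\cL Y)(x(s))$ for its drift. Write $\cA_s$ for the covariance of its jumps per unit time, which is an operator on a real space of dimension $2m^2$.

In a row $i\in I$, at most $2N/D$ positions lie outside $\cS$, since $\sum|u_j|^2=m$. Outside a negligible event, at most $O(N/D^2)$ further positions in each row fail to be good. Fix $D$ so that the total is below $\delta N$. Lemma \ref{L3} applies to the range of $U$, so (\ref{good}) gives
\begin{equation}
\cA_0\geq c_0/n
\label{ell}
\end{equation}
with a constant $c_0>0$, outside a negligible event.

To control the variation of $\cA_s$ and $d_s$ we use the forward--backward decomposition of Lyons and Zheng \cite{LZ}. For a function $f$, let
\[
\cM_s^f=f(x(s))-f(x(0))-\int_0^s\cL f(x(s'))\,ds'
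\]
be its martingale. Subtract the same expression for the reversed path. The integrals cancel, and by reversibility the two expressions have the same law. Hence, for any norm and $p\geq1$,
\begin{equation}
\E\|f(x(s))-f(x(0))\|^p\leq\E\|\cM_s^f\|^p .
\label{LZ}
\end{equation}

The operator $\cA_s$ is a sum of three expressions $\sum\varphi_\beta T_\beta$ with local fields $\varphi$. Each has at most $mN$ terms, and $|T_\beta|\lesssim|u_j|^2/n\lesssim1/N$. Lemma \ref{L1} gives $\Gamma(\cA)\lesssim t$, and so
\begin{equation}
\E|\cA_s-\cA_0|^2\lesssim st .
\label{slow}
\end{equation}

The drift is $d=(\cL x_I)U/\sqrt n$. By Lemma \ref{L1} its jumps have norm $O(n^{-1/2})$, and $\Gamma(dv)+\Gamma(d^\dagger v)\lesssim m/n\lesssim1$ for unit vectors $v$. Let $\cM$ be the chiral Hermitian matrix built from $\cM^d$ as in (\ref{model}), and let $X$ denote one of its jumps. The sum of the matrices $X^2$, weighted by their rates, then has norm $O(1)$. By the Cauchy--Schwarz inequality,
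\[
\tr(\cM+X)^4-\tr\cM^4-4\tr\cM^3X\leq8\tr\cM^2X^2+3\tr X^4 .
\]
It follows that $\E\tr\cM_s^2\lesssim sn$ and $\frac{d}{ds}\E\tr\cM_s^4\lesssim sn+1$. With (\ref{LZ}) this gives
\begin{equation}
\E\|d_s-d_0\|_4^4\lesssim s^2n+s .
\label{drift}
\end{equation}

Given $1/n\leq\tau\leq1$, put $\varepsilon=\tau/c_0$. We take $x(\varepsilon)$ as our sample of (\ref{model}), so that $Y=Y_\varepsilon$, and define
\[
Y'=Y_0+\varepsilon d_0+\cM^Y_\varepsilon=Y-\int_0^\varepsilon(d_s-d_0)\,ds .
\]
By (\ref{drift}), $\E\|Y-Y'\|_4^4\lesssim\tau^6n$.

We compare $Y'$ with $Y''=Y_0+\varepsilon d_0+(\varepsilon\cA_0)^{1/2}\gamma$ by Lindeberg's method, where $\gamma$ is an independent standard Gaussian vector. Let $\Phi$ have second and third derivatives bounded by $L$, as multilinear forms for the norm $|\cdot|$. Apply Dynkin's formula to
\[
\E\,\Phi\big(Y_0+\varepsilon d_0+\cM^Y_s+((\varepsilon-s)\cA_0)^{1/2}\gamma\big),\qquad0\leq s\leq\varepsilon .
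\]
There is no first-order term. The second-order terms contribute $O(Lm\,\E|\cA_s-\cA_0|)=O(Ln\sqrt t)$ to the derivative in $s$, by (\ref{slow}). The jumps of $Y$ have size $O(N^{-1/2})$ and total rate at most $mN$. The third-order remainder is therefore $O(LnN^{-1/2})$, which is smaller.

By (\ref{ell}) we can split off from $Y''$ an independent term $\sqrt\tau\,G$, where $G$ has independent circular complex Gaussian entries with $\E|G_{ij}|^2=1/n$. On the event $m>2n$ we simply put $Y'=Y$. We have established the key lemma.

\begin{lemma}\label{L5}
For $1/n\leq\tau\leq1$ there are random $m\times m$ matrices $Y'$ and $Z$, with $Z$ independent of $G$ given $m$, such that $\E\|Y-Y'\|_4^4\lesssim\tau^6n$. If $|\Phi|\leq1$, and the second and third derivatives of $\Phi$ are bounded by $L$ for all $m\leq2n$, then up to a negligible term
\[
|\E\Phi(Y')-\E\Phi(Z+\sqrt\tau\,G)|\lesssim Ln\sqrt t .
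\]
\end{lemma}

We must now analyse $X=Z+\sqrt\tau\,G$ for a deterministic $Z$ about which nothing is known in advance. We use Pastur's equation and a version of Biane's cube-root estimate \cite{Bia}. Let $n^{-19/20}\leq\tau\leq1$ and $\xi\geq\tau^{1.01}/2$, and put $\bar\sigma(\xi)=\E\sigma_X(\xi)$.

As a function of the underlying standard Gaussian variables, $\sigma_X$ satisfies $|\nabla\sigma_X|^2\leq\tau\sigma_X/(n^2\xi^3)$. The Poincar\'e inequality gives $\operatorname{Var}\sigma_X\leq\tau\bar\sigma/(n^2\xi^3)$. The function $\sqrt{\sigma_X}$ has Lipschitz constant $O(n^{-0.035})$, so outside a negligible event
\begin{equation}
\big|\sqrt{\sigma_X(\xi)}-\sqrt{\bar\sigma(\xi)}\big|\leq n^{-0.03}.
\label{conc}
\end{equation}
Let $\cG_X(\xi)$ be the resolvent at $i\xi$ of the chiral matrix built from $X$. Both of its diagonal blocks have trace $in\sigma_X$. With $\omega=\xi+\tau\bar\sigma$, Gaussian integration by parts gives
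\[
\bar\sigma=\sigma_Z(\omega)+\frac{\tau}{2n}\E\big[(\sigma_X-\bar\sigma)\tr\cG_Z(\omega)\cG_X(\xi)\big].
\]
Since $|\cG_X(\xi)|^2=2n\sigma_X/\xi$ and $\omega\geq\tau\bar\sigma$, the last term is at most $\frac{\tau}{n\xi^2}\sqrt{\bar\sigma\,\sigma_Z(\omega)}$ in modulus. Put
\[
z_j=\frac{s_j(Z)}{\tau},\qquad\psi(\mu)=\frac1{n\tau}\sum_j\frac1{\mu^2+z_j^2}.
\]
The equation then reads
\begin{equation}
\mu\,\psi(\mu)=\bar\sigma(\xi)\big(1+O(n^{-0.03})\big),\qquad\mu=\bar\sigma(\xi)+\xi/\tau .
\label{pastur}
\end{equation}
Let $\mu_*$ be the positive solution of $\psi=1$, or zero if there is none.

Fix $K\geq1$ and put $r=23K$. Suppose that $\bar\sigma(20K\tau)\leq3K$. Then (\ref{pastur}) gives $\psi(r)\leq1/4$. The terms with $z_j>r$ therefore contribute at most $2\psi(r)\leq1/2$ to any value of $\psi$.

Now take $\xi=\tau^{1.01}$ or $\xi=\tau^{1.01}/2$, and put $\iota=\xi/\tau$. Eq.~(\ref{pastur}) and $\psi(r)\leq1/4$ force $\mu\leq r$. Since $\iota\geq n^{-0.01}/2$, it also gives $0<\mu(1-\psi(\mu))\leq2\iota$ for large $n$. In particular $\mu>\mu_*$. If $\mu>8\iota$, then $\psi(\mu)\geq3/4$, and the terms with $z_j\leq r$ give
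\[
\frac{2\iota}{\mu}\geq1-\psi(\mu)\geq\psi(\mu_*)-\psi(\mu)\geq\frac{\mu^2-\mu_*^2}{8r^2}.
\]
In either case $\mu-\mu_*\leq8\iota+(16r^2\iota)^{1/3}$. This proves:

\begin{lemma}\label{L6}
There is an absolute constant $c_1$ with the following property. If $\bar\sigma(20K\tau)\leq3K$ and $n\geq n_0(K)$, then $\psi(23K)\leq1/4$, and $|\bar\sigma(\xi)-\mu_*|\leq c_1K\tau^{1/300}$ for $\xi=\tau^{1.01}$ and $\xi=\tau^{1.01}/2$.
\end{lemma}For the microscopic limit of $X$ we use the saddle point method, as in refs.~\cite{Joh,GW}. Put $a_j=n\tau z_j^2$. By \cite[Proposition 5]{DF}, the numbers $ns_i(X)^2/\tau$ form a determinantal process. Up to conjugation its kernel is
\[
\int_0^\infty du\oint\frac{dv}{2\pi i}\,J_0(2\sqrt{u\lambda})\,J_0(2\sqrt{v\lambda'})\,\frac{e^{v-u}}{u-v}\prod_j\frac{u+a_j}{v+a_j},
\]
where the contour encloses the points $-a_j$ but not $u$. Vanishing $a_j$ are included by continuity.

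Suppose that $\mu_*>0$ and $\psi(r)\leq1/4$. Put $u_0=n\tau\mu_*^2$ and $p_j=u_0/(u_0+a_j)$. The equation $\psi(\mu_*)=1$ says that $\sum p_j=u_0$. The terms with $z_j\leq r$ give
\[
\Lambda:=\sum_jp_j^2\geq\frac{n\tau\mu_*^4}{4r^2}.
\]
Rescale $u$ and $v$ by $u_0$. The kernel of the points $2n\mu_*s_i(X)$ becomes
\[
\frac{\sqrt{yy'}}2\int_0^\infty du\oint\frac{dv}{2\pi i}\,\frac{J_0(y\sqrt u)J_0(y'\sqrt v)}{u-v}\,\frac{P(u)}{P(v)},\qquad
P(1+w)=\prod_j(1+p_jw)e^{-p_jw}.
\]
Open the contour to the rays $v=1+he^{\pm2\pi i/3}$, $h\geq0$. The pole $v=u$ is crossed exactly when $u<1$, and it contributes $K_B(y,y')$.

To bound the rest we use $h+\log(1-h+h^2)\geq h-\log(1+h)\geq h^2/(2+2h)$. For real $w>-1$, and for $v$ on the rays, we get
\[
\log P(1+w)\leq-\frac{\Lambda w^2}{2(1+|w|)},\qquad\log|P(v)|\geq\frac{\Lambda h^2}{4(1+h)}.
\]
Also $|1+w-v|^2\geq(w^2+h^2)/2$, $|J_0(y\sqrt u)|\leq1$ and $|J_0(y'\sqrt v)|\leq e^{y'(1+h)}$. In polar coordinates for $(w,h)$, the remaining integral is $O(\Lambda^{-1/2})$ as $\Lambda\to\infty$, uniformly for bounded $y,y'\geq0$. Such uniform convergence of kernels implies convergence of the lowest points, and $n\tau\geq n^{1/20}$. We conclude:

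\begin{lemma}\label{L7}
Let $K$ be fixed. Along any sequence with $n\to\infty$, $\psi(23K)\leq1/4$ and $\mu_*$ bounded away from zero, $(2n\mu_*s_i(X))_{i\leq k}$ converges in law to $(b_i)_{i\leq k}$.
\end{lemma}

Now we combine the lemmata to prove part (a). To each small dyadic $\eta$ we attach $t$ and $\tau$ by
\[
\tau=t^{1/100},\qquad\eta=t\,\tau^{1.01}.
\]
We keep the scales with $t\geq N^{-95/96}$, which is equivalent to $\tau\geq n^{-19/20}$. For large $N$ the smallest of them lies below $N^{-0.999}$. For fixed $K\geq1$ and $c_2=2c_1+3$, consider the event
\[
\mathcal E_\eta=\big\{\sigma(\eta)\leq K,\ \ \sigma(20K\tau t)\leq K,\ \ |\sigma(\eta)-\sigma(\eta/2)|\geq c_2K\tau^{1/300}\big\}.
\]
We claim that, up to a negligible term,
\begin{equation}
\Prob(\mathcal E_\eta)\lesssim\tau^{1/60},\quad\text{with a constant independent of }K.
\label{onescale}
\end{equation}

Let $\xi$ take the three values $\xi_1=\tau^{1.01}$, $\xi_2=\xi_1/2$ and $\xi_3=20K\tau$. For large $N$ the bound in Lemma \ref{L4} is $O(K\tau^{1/30})$. By Markov's inequality and Lemma \ref{L5}, outside an event of probability $O(\tau^{1/60})$,
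\[
|\sigma_Y(\xi)-\sigma(t\xi)|\leq K\tau^{1/60},\qquad\|Y-Y'\|_4^4\leq\tau^{5.5}n .
\]
By Mirsky's inequality, at most $\tau^{5.3}n/\xi^4$ singular values then move by more than $\tau^{1/20}\xi$ when $Y$ is replaced by $Y'$. Hence $\sigma_{Y'}=(1+O(\tau^{1/20}))\sigma_Y+O(\tau^{1/4})$ at the three points. On $\mathcal E_\eta$ we also have $\sigma(\eta/2)\leq2K$. For $\tau$ below a constant independent of $K$, the event $\mathcal E_\eta$ therefore implies
\begin{equation}
\sigma_{Y'}(\xi_3)\leq3K/2,\qquad|\sigma_{Y'}(\xi_1)-\sigma_{Y'}(\xi_2)|\geq(c_2-1)K\tau^{1/300}.
\label{bad}
\end{equation}

Take a smooth function of these three values, with range $[0,1]$, that equals one on (\ref{bad}). Choose it to vanish unless the same inequalities hold with $2K$ and $c_2-2$ in place of $3K/2$ and $c_2-1$. Its derivatives up to order three can be taken $O(\tau^{-1/100})$. By the resolvent expansion, the first derivative of $\sigma_Y(\xi)$ in $Y$ is $O(\xi^{-2}n^{-1/2})$, and those of order $l=2,3$ are $O(\xi^{-l-1}/n)$.

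The resulting function $\Phi$ thus has $L\lesssim\tau^{-7}/n$, and the error in Lemma \ref{L5} is $O(\tau^{-7}\sqrt t)=O(\tau^{43})$. By (\ref{conc}) and Lemma \ref{L6}, applied conditionally on $Z$, the quantity $\E\Phi(Z+\sqrt\tau G)$ is negligible. This proves (\ref{onescale}).

The bound (\ref{onescale}) does not tend to zero at a fixed scale. It can be improved because it holds for every action satisfying (B). Let $\mathcal E'_\eta\subset\mathcal E_\eta$ be the event obtained by replacing the two upper bounds $K$ by $K/2$, and $c_2$ by $2c_2$. Fix $\eta$ so small that the bound (\ref{onescale}), with $K_0+1$ in place of $K_0$, is at most $1/2$.

Choose a smooth function $f$ of the three values of $\sigma$, with range $[0,1]$, that equals one on $\mathcal E'_\eta$ and vanishes outside $\mathcal E_\eta$. As a function of $C$ it satisfies (B) with a constant of order $1/N$. So $S-f$ satisfies (B) with $K_0+1$ for large $N$. If $\Prob(\mathcal E'_\eta)\geq e^{-N/2}$, the model with action $S-f$ gives $\mathcal E_\eta$ probability at least $1-e^{-N/2}$, which is impossible for large $N$. Hence $\Prob(\mathcal E'_\eta)\to0$.

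The right-hand side of (\ref{onescale}) is summable over dyadic scales, and there are $O(\log N)$ scales. With probability tending to one, therefore, none of the events $\mathcal E'_\eta$ with $\eta\leq\eta_0$ occurs. Here $\eta_0$ is a small dyadic number independent of $K$.

Decrease $\eta_0$ until $2c_2\sum_{\eta\leq\eta_0}\tau^{1/300}\leq1/8$, and then take $K=8/\eta_0$. For $\eta\geq\eta_0$ we have $\sigma(\eta)\leq1/\eta\leq K/8$. Suppose that $\sigma\leq K/4$ at all dyadic scales down to some $\eta\leq\eta_0$. Since $\sigma(\eta')/\eta'$ is decreasing, $\sigma\leq K/2$ on $[\eta,\infty)$. As $\mathcal E'_\eta$ does not occur,
\[
|\sigma(\eta)-\sigma(\eta/2)|\leq2c_2K\tau^{1/300}.
\]
These increments add up to at most $K/8$, so the induction continues to the last scale. Summing them proves (a), in fact down to that scale.

For (b) we may take $\chi$ and $F$ Lipschitz and compactly supported, because the limit is a probability law. Constants may now depend on $\chi$ and $F$. We work at the smallest scale $\eta$, where $t\asymp n^{-95}$ and $\tau\asymp n^{-19/20}$, and put $\xi=\tau^{1.01}$. Then $n\xi$ grows as a power of $N$ and $n\xi^2\to0$. Let $\vartheta$ be Lipschitz, equal to one on $[0,K]$ and zero beyond $2K$. Define
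\[
\Psi(Y)=\vartheta(\sigma_Y(20K\tau))\,\chi(\sigma_Y(\xi))\,\big\{F\big((2n\sigma_Y(\xi)s_i(Y))_{i\leq k}\big)-\E F(b_1,\dots,b_k)\big\},
\]
with $\Psi=0$ on the negligible event $m<k$.

By the proof of (a) and Lemma \ref{L4}, the factor $\vartheta$ equals one with probability tending to one, and $\sigma_Y(\xi)-\Sigma_N\to0$ in probability. Where $\Sigma_N$ is bounded below, Lemma \ref{L4} also gives $\|\Xi\|\to0$ in probability. By (\ref{levels}), $ns_i(Y)=(1+o(1))Ns_i$ whenever either side is bounded. The left-hand side of (\ref{main}) is therefore $\E\Psi(Y)+o(1)$.

By Lemma \ref{L5}, $\|Y-Y'\|\leq n^{-1.1}$ with probability tending to one, so $\E\Psi(Y)=\E\Psi(Y')+o(1)$. For $m\leq2n$, the function $\Psi$ is bounded and has Lipschitz constant $O(n^{3/2})$. Convolve it with a Gaussian of standard deviation $n^{-3}$ in each coordinate. This changes it by $O(n^{-1/2})$ and gives $L\lesssim n^9$. Since $n^{10}\sqrt t\to0$, Lemma \ref{L5} allows us to replace $Y'$ by $X=Z+\sqrt\tau\,G$.

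Condition on $Z$. By (\ref{conc}) we may replace $\sigma_X$ by $\bar\sigma$ in $\Psi(X)$, and the first two factors become deterministic. If they do not vanish, Lemma \ref{L6} gives $\psi(23K)\leq1/4$ and $\mu_*=\bar\sigma(\xi)+o(1)\geq c$. By Lemma \ref{L7} the last factor then has expectation $o(1)$, uniformly in such $Z$. This proves (b).

Under the hypothesis of (c), $\sigma(\eta)$ converges in probability for each fixed $\eta$, and the limit tends to $\pi\rho(0)$ as $\eta\to0$. By (a), $\Sigma_N\to\pi\rho(0)$ in probability, and (b) gives the claim.

For (d), note that the constants in (a) are uniform in $|g|\leq1$. Fix a dyadic $\eta\leq1/8$ with $K_1\eta^c\leq1/4$. At $g=0$, the Marchenko--Pastur theorem gives $\sigma(\eta)\to(\sqrt{4+\eta^2}-\eta)/2$ in probability.

The function $\eta/(\eta^2+z^2)$ is a difference of convex Lipschitz functions of $z$. Hence $\sigma(\eta)$ is a difference of convex functions of $x$ with Lipschitz constants of order $1/N$. For independent bounded entries, a convex Lipschitz function has Gaussian tails about its median, on the scale of its Lipschitz constant \cite{Tal}. Thus $\Prob(|\sigma(\eta)-1|>1/4)\leq e^{-c'N^2}$ at $g=0$, for large $N$ and some $c'>0$. The potential multiplies this probability by at most $\exp(2|g|N^2\sup|V|)$. For small $|g|$ it still tends to zero, and (d) follows from (a) and (b). The proof of the theorem is complete.

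\bigskip\bigskip

We have shown that the Bessel limit of chiral complex matrix models needs neither unitary invariance, nor independence of the entries, nor a density. Under (A) and (B), the entry law and the action affect the limit only through the spectral density at the origin, provided that it is positive. Part (a) shows that this density is the same on macroscopic and on almost microscopic scales.

The result has the following limits. Convergence is in law, since for discrete entries the correlation functions have no pointwise densities. For non-Gaussian $\nu$, a polynomial potential is covered only after a smooth cut-off, at an arbitrarily large fixed radius. We do not prove that the spectral density converges, which is why (b) and (d) use the sample value $\Sigma_N$. Finally, real entries are excluded by (A), and Lemma \ref{L7} relies on a determinantal formula that is special to the complex case.

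\end{document}
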